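# The Order of Decoupled Local Kalman Filters That Tolerate Missing Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman estimate of an $N$-dimensional state is a sum of outputs of decoupled local filters of order $N$, one per node. A network can therefore recover it right after an interruption, provided all $I$ nodes take part. We determine the cost of dropping this proviso. Up to $f$ nodes, unknown in advance, may be missing, and the others must come within a factor $\kappa>1$ of the mean square error of their own centralized Kalman filter. All models are known, and the sensors switch among $L$ configurations. For fixed $f\ge1$, $\kappa$ and measurement dimension, and for $N\ge4f$ and $I>2f$, the worst-case order of linear local filters is $\Theta(N\min\{I,NL\}^f)$. In large time-invariant networks, each tolerated absence thus multiplies the order by $N$, and the number of nodes plays no role. For these networks we also let $f$ grow, and show that the order is $\binom{N+f}{f}$ up to polynomial factors. The lower bounds use stable plants, scalar sensors and small noise. They extend, as bounds on stored bits, to arbitrary nonlinear processing.

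## 1 Introduction

In distributed Kalman filtering, several nodes estimate a common state from their own measurements and the messages they exchange. Most methods communicate at every time step. Marelli, Sui and Fu [1] showed that this is unnecessary when the global structural data are available. Each node runs a filter of order $N$ driven only by its own measurements, and the outputs add up to the centralized estimate. A related decomposition is used in track-to-track fusion [2]. As stressed in [1], the network then recovers from an interruption as soon as communication resumes.

Recovery needs every term of the sum. If a node does not come back, the others have compressed their measurements for a network that no longer exists. We ask how far the method of [1] can be improved to cover this case.

Earlier work on missing sensors falls into two categories. The first keeps the local filters small. In [3] they are designed under a hypothesis about the network, and the bias caused by a wrong hypothesis is removed at fusion. In [4] each sensor has an observer of order at most $N$, and the error stays bounded when some sensors are corrupted. Neither method guarantees a fixed ratio to the optimal error.

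The second category spends memory to retain accuracy. Augmented state methods keep estimates of past states [5], and secure estimators run one filter per admissible subset of sensors [6,7]. The closest lower bound we know of is due to Chiuso and Schenato [8], who showed that limited bandwidth cannot attain the optimal error under packet loss. That result concerns exact optimality. It leaves open whether small filters can come within a constant factor.

We show that they cannot, and we find the order needed. For fixed $f\ge1$, $\kappa>1$ and measurement dimension, with $N\ge4f$ and $I>2f$, the worst-case order of linear local filters is

$$\Theta\left(N\min\{I,NL\}^{f}\right).$$

There are two regimes. When $N$ and $I$ grow with $I=o(NL)$, running one filter per subset is optimal, including the leading constant. When $I$ is much larger than $NL$, a new method does better, with an order independent of $I$ and of the conditioning of the system. The lower bounds hold however large $\kappa$ is, with a noise level that depends on $\kappa$.

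Section 2 states the problem and Section 3 recalls the available solution. Section 4 presents the new method. The lower bounds and their tightness are stated in Section 5 and proved in Section 6. Section 7 concludes, and the Appendix contains the proofs of three lemmas.

## 2 Problem description

**Notation 1.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf I$ for an identity matrix, $\mathbf 1$ for a vector of ones and $e_1$ for the first coordinate vector. Also, $\dagger$ denotes the pseudoinverse, $\preceq$ the semidefinite order, $\mathrm{col}$ vertical stacking and $\mathcal E$ expectation.

As in [1], consider

$$x_t=Ax_{t-1}+w_t,\qquad y_t^i=C_t^ix_t+v_t^i,\qquad i=1,\dots,I,\tag{1}$$

with $x_t\in\mathbb R^N$ and $y^i_t\in\mathbb R^M$. The vectors $x_0$, $w_t$, $v_t^i$ are independent, centered and Gaussian, with positive definite covariances $P$, $Q$, $R_t^i$.

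The network has *at most $L$ configurations* if $(C^i_t,R^i_t)=(C^i_{[l(t)]},R^i_{[l(t)]})$ for all $i$ and $t$, where $l(t)\in\{1,\dots,L\}$ is a deterministic sequence. The time-invariant case is $L=1$. Every node knows all these structural data.

Communication is interrupted after time $0$. It resumes at some time $t$ among the nodes outside a set $F$, with $|F|\le f<I$. Only then do these nodes learn $F$. Let $\Sigma^F_{t|t}$ be the error covariance of the centralized Kalman filter using the nodes outside $F$.

**Definition 2.** A *scheme of order $d$* consists of local filters

$$\xi_t^i=\mathsf A_t^i\xi^i_{t-1}+\mathsf B^i_ty^i_t\in\mathbb R^d,\qquad \xi_0^i=0,$$

and, for each $t$ and $F$, an estimate $\hat x_t^F$ which is a measurable function of $(\xi^i_t)_{i\notin F}$. It is *$(f,\kappa)$-tolerant* if, for all $t\ge1$ and $|F|\le f$,

$$\mathcal E\|x_t-\hat x_t^F\|^2\le\kappa\,\mathrm{Tr}\,\Sigma^F_{t|t}.\tag{2}$$

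We denote by $d^\star$ the least $d$ such that every system with the given $N,M,I,L$ has an $(f,\kappa)$-tolerant scheme of order $d$.

The order counts only the memory that depends on the measurements. Fusion among the remaining nodes is assumed exact.

## 3 Overview of the available solution

Let $\mathring\Psi^i_t=C_t^{i\top}(R^i_t)^{-1}C^i_t$ and $\mathring\psi^i_t=C_t^{i\top}(R^i_t)^{-1}y^i_t$. Let $\Psi^F_t$ and $\psi^F_t$ be their sums over $i\notin F$. Then $\psi^F_t$ equals $\Psi^F_tx_t$ plus independent noise of covariance $\Psi^F_t$.

If $F$ is known in advance, node $i$ can run the filter of [1],

$$\xi^i_t=\left(\mathbf I-\Sigma^F_{t|t}\Psi^F_t\right)A\xi^i_{t-1}+\Sigma^F_{t|t}\mathring\psi^i_t.\tag{3}$$

Summing (3) over $i\notin F$ gives the Kalman recursion. If $F$ is unknown, node $i$ can run (3) for every $F$ not containing it. Hence

$$d^\star\le N\sum_{k=0}^f\binom{I-1}{k}\le NI^f.\tag{4}$$

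The drawback is that the memory of each node grows with the network.

## 4 Proposed method

The method rests on two observations. First, a small loss of information can be compensated by rescaling the input of a filter. Suppose that

$$\Psi^F_t\preceq\bar\Psi\preceq\mu\Psi_t^F$$

for some matrix $\bar\Psi$ and $\mu\ge1$. The two matrices then have the same range, so

$$\bar\Psi(\Psi^F_t)^\dagger\psi^F_t=\bar\Psi x_t+\tilde v_t,\qquad \mathrm{Cov}\,\tilde v_t=\bar\Psi(\Psi^F_t)^\dagger\bar\Psi\preceq\mu\bar\Psi.\tag{5}$$

Second, few nodes can cause a large loss. Let $\epsilon=1-1/\kappa$. For a set $H$ of nodes and $j\notin H$, define the leverage score (cf. [9])

$$\tau_j(H)=\sum_{l=1}^L\mathrm{Tr}\left\{(\Psi^H_{[l]})^\dagger\mathring\Psi^j_{[l]}\right\}.$$

Call $j$ *critical for $H$* if $\tau_j(H)>\epsilon/f$. The scores add up to at most $NL$, so at most $h=fNL/\epsilon$ nodes are critical for $H$.

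**Algorithm 1.**

*Initialization.* Let $\mathcal H$ be the smallest family that contains $\emptyset$, and contains $H\cup\{j\}$ whenever $H\in\mathcal H$, $|H|<f$ and $j$ is critical for $H$.

*Main iterations at node $i$.*

1. For each $H\in\mathcal H$ with $|H|=f$, run (3) with $F=H$.
2. For each $H\in\mathcal H$ with $|H|<f$, and each $Y=(Y_1,\dots,Y_L)$ in a basis of $(\mathbb R^{N\times M})^L$, run
$$\xi^i_t(H,Y)=\left(\mathbf I-\Sigma^H_{t|t}\Psi^H_t\right)A\xi^i_{t-1}(H,Y)+\Sigma^H_{t|t}Y_{l(t)}y^i_t.$$

*Fusion.* Given $F$, all nodes choose the same maximal $H\in\mathcal H$ contained in $F$. If $|H|=f$, they add the corresponding outputs of step 1. Otherwise node $i$ forms $\xi_t^i(H,Y^i)$ by linearity, for

$$Y^i_l=\Psi^H_{[l]}(\Psi^F_{[l]})^\dagger C^{i\top}_{[l]}(R^i_{[l]})^{-1},$$

and these vectors are added over $i\notin F$.

**Theorem 3.** *Let $f\ge1$ and $\kappa>1$. For every system (1) with at most $L$ configurations, Algorithm 1 has order at most $(M+1)Nh^f$, and*

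$$\mathrm{Cov}(x_t-\hat x^F_t)\preceq\kappa\Sigma^F_{t|t}\qquad\text{for all }t\text{ and }|F|\le f.$$

**Proof.** The family $\mathcal H$ has at most $h^k$ sets of size $k$. Since $fNL\le h$, the order is at most

$$Nh^f+N^2ML\,fh^{f-1}\le(M+1)Nh^f.$$

If $|H|=f$, then $H=F$ and the estimate is optimal. Otherwise, by maximality, no $j\in F\setminus H$ is critical for $H$. Since $\mathring\Psi^j_t\preceq\tau_j(H)\Psi^H_t$, we get $(1-\epsilon)\Psi^H_t\preceq\Psi^F_t\preceq\Psi_t^H$. Thus (5) holds with $\bar\Psi=\Psi^H_t$ and $\mu=\kappa$. The error $\tilde x_t=x_t-\hat x_t^F$ obeys

$$\tilde x_t=\left(\mathbf I-\Sigma^H_{t|t}\Psi^H_t\right)(A\tilde x_{t-1}+w_t)-\Sigma^H_{t|t}\tilde v_t,\qquad\tilde x_0=x_0.$$

The Kalman error for $H$ obeys the same recursion, with a noise of covariance $\Psi^H_t$ in place of $\tilde v_t$. By induction, $\mathrm{Cov}\,\tilde x_t\preceq\kappa\Sigma^H_{t|t}$. Finally, $H\subseteq F$ gives $\Sigma^H_{t|t}\preceq\Sigma^F_{t|t}$. ∎

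**Remark 4.** As in [1], fusion is a single sum of $N$-dimensional vectors, and every local filter has the dynamics of a centralized Kalman filter.

## 5 Lower bounds and tightness

Our lower bounds restrict the memory of only one node. A measurable function $\xi$ of $y^i_1,\dots,y^i_T$ is a *$\kappa$-summary of node $i$ at time $T$* if the following holds. For every $F\not\ni i$ with $|F|\le f$, inequality (2) can be met at $t=T$ using $\xi$ and all measurements up to time $T$ of the other nodes outside $F$. The local states of a tolerant scheme are linear $\kappa$-summaries.

The examples have scalar measurements, padded with zero rows if $M>1$, and

$$P=\sigma^2\mathbf I,\qquad Q=BB^\top+\sigma^2\mathbf I,\qquad R^i_t=\sigma^2\mathbf I.\tag{6}$$

The matrices $A$, $B$ and $C^i_t$ do not depend on $\sigma$ or $\kappa$.

**Theorem 5.** *Let $f,n,q,L\ge1$, with $qL>f$, $N\ge n+q+f$ and $I\ge qL+f$. Put*

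$$D=n\binom{qL-1}{f}.$$

*There are a system of the form (1), (6), with stable $A$ and $L$-periodic sensors, and a constant $c_1$, with the following property. Let $\kappa\ge1$, $\sigma>0$ and $\delta=c_1\kappa\sigma^2$. Then every $\kappa$-summary of a node $i\le qL$ at time $T=DL$ satisfies*

$$\begin{aligned}d&\ge D-\delta&&\text{if it is linear with $d$ entries},\\ b&\ge\tfrac D2\log_2(D/\delta)&&\text{if it takes at most $2^b$ values}.\end{aligned}\tag{7}$$

For small $\sigma$, a linear filter therefore needs $D$ states. An arbitrary one needs $D\log_2(1/\sigma)-O(1)$ bits, which amounts to $D$ numbers at the precision of the measurements. Together with Theorem 3, this gives our main result.

**Theorem 6.** *Let $f\ge1$, $\kappa>1$, $N\ge4f$, $I>2f$ and $\bar I=\min\{I,NL\}$. Then*

$$\frac N4\left(\frac{\bar I}{12f}\right)^f\le d^\star\le(M+1)N\left(\frac{\kappa f\bar I}{\kappa-1}\right)^f.$$

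*Moreover, if $f$ and $\kappa$ are fixed, $N,I\to\infty$ and $I/(NL)\to0$, then*

$$d^\star=(1+o(1))\,NI^f/f!.$$

The constants in Theorem 6 separate as $f$ grows. For time-invariant sensors, the next two results close this gap up to polynomial factors. The first also quantifies the noise level, and holds at every sufficiently late time.

**Theorem 7.** *There is an absolute constant $c_0$ with the following property. Let $1\le f<I$, $m\ge1$ and $N=I-f+2m$. There is a time-invariant system of the form (1), (6), with nilpotent $A$, for which (7) holds with*

$$D=2m\binom{I-1}{f},\qquad\delta=2^{c_0I}N^4\kappa\sigma^2.$$

*This is true for all $\kappa\ge1$ and $\sigma>0$, every node, and every $T\ge16mI^24^I$.*

**Theorem 8.** *Let $L=1$, $f\ge1$, $\kappa>1$, $N\ge3$ and $I\ge N+f-2$. Put $\mu=(1+fMN)^2$ and $k=1+\lceil\frac\mu2\ln(1+\frac{\mu}{\kappa-1})\rceil$. Then*

$$\frac{2}{(f+1)^3}\binom{N+f}{f}\le d^\star\le2NMk\binom{N+f}{f}.$$

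**Remark 9.** Taking $I=4$ and $f=m=1$ in Theorem 7 gives $N=5$ and $D=6$. So one missing node already makes the loss of all linear local filters of order $N$ unbounded, whatever the fusion rule. Taking $I$ even, $f=I/2$ and $m=1$ gives $D=\binom{I}{I/2}$. In that case it suffices that $T$ and $\sigma^{-2}/\kappa$ be polynomial in $D$.

## 6 Proofs of the main results

Section 6.1 reduces the lower bounds to a statement about singular values. Sections 6.2 and 6.3 construct the examples, and Section 6.4 supplies the tools for the upper bound in Theorem 8. Section 6.5 assembles these pieces.

### 6.1 A bound on summaries

Fix $T$, a node $i$ and a family $\mathcal G$ of sets $F\not\ni i$ with $|F|\le f$. Call a scalar measurement *informative* if its row of $C^j_t$ is nonzero. Under (6), the other measurements are independent noise. Let $u$ collect the informative measurements of node $i$ up to time $T$, and $z_F$ those of the other nodes outside $F$.

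The next lemma is a noisy version, with many decoders, of the rank bounds used in exact data fusion [10].

**Lemma 10.** *Suppose that there are matrices $G_F,G_F'$ and constants $c,\varepsilon,s>0$ such that:*

*(a) $\mathrm{Cov}\,\mathrm{col}(u,z_F)\succeq c\mathbf I$ for all $F\in\mathcal G$;*

*(b) $\mathcal E\|x_T-G_Fu-G'_Fz_F\|^2\le\varepsilon^2$ for all $F\in\mathcal G$;*

*(c) $G=\mathrm{col}(G_F:F\in\mathcal G)$ has at least $D$ singular values not smaller than $s$.*

*Then, for $\kappa\ge1$, every $\kappa$-summary of node $i$ at time $T$ satisfies (7) for any $\delta\ge4\kappa|\mathcal G|\varepsilon^2/(cs^2)$.*

We apply it as follows. Under (6) we can write $x=x^0+\sigma x'$ and $y=y^0+\sigma y'$. The *noiseless system* $(x^0,y^0)$ starts at zero and is driven through $B$ by a standard Gaussian vector $\omega$. The pair $(x',y')$ is independent of $\omega$, and its law does not depend on $\sigma$.

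Suppose that each noiseless map $\omega\mapsto(u^0,z^0_F)$ is a bijection whose inverse has norm at most $\Lambda$. Then (a) holds with $c=\Lambda^{-2}$. Define $G_F,G'_F$ by $x^0_T=G_Fu^0+G'_Fz^0_F$. Then (b) holds with

$$\varepsilon^2=\sigma^2\max_{F\in\mathcal G}\mathcal E\|x_T'-G_Fu'-G'_Fz'_F\|^2.\tag{8}$$

The examples are thus oversampled filter banks that remain invertible after erasures, as in [11]. We design them so that different erasure patterns give inverses with disjoint sets of poles.

### 6.2 A periodic example

**Proof of Theorem 5.** Let $p=qL$. Choose distinct numbers $\alpha_1,\dots,\alpha_f,\beta_1,\dots,\beta_n$ in $(0,1)$, and let $\Gamma$ be the diagonal matrix containing them. For a scalar standard white sequence $\omega_\tau$, put

$$\zeta_\tau=\Gamma(\zeta_{\tau-1}+\mathbf 1\omega_\tau),\qquad\zeta_0=0.$$

The noiseless state is $\mathrm{col}(\omega_{qt},\dots,\omega_{qt-q+1},\zeta_{qt})$, padded with zeros to dimension $N$. It has a time-invariant realization with $A=\mathrm{diag}(0,\Gamma^q,0)$. Write $\zeta_{\nu p}=\mathrm{col}(X_\nu,Z_\nu)$, with $X_\nu\in\mathbb R^f$ and $Z_\nu\in\mathbb R^n$.

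In period $\nu$, node $j\le p$ measures $s^j_\nu=\omega_{\nu p-j+1}$, at the step when this sample is in the state. Nodes $p+1,\dots,p+f$ measure, at time $\nu L$, the entries of

$$o_\nu=X_\nu+\eta\,e_1\mathbf 1^\top Z_\nu,$$

where $\eta>0$ is small. All other matrices $C^j_t$ are zero. Fix $i\le p$, and let $\mathcal G$ consist of the $f$-element subsets of $\{1,\dots,p\}\setminus\{i\}$.

*Inversion.* Let $\mathbf a_j=(\alpha_k^j)_k$, $\mathbf b_j=(\beta_k^j)_k$, $\Gamma_\alpha=\mathrm{diag}(\alpha_k^p)$ and $\Gamma_\beta=\mathrm{diag}(\beta_k^p)$. Then

$$X_\nu=\Gamma_\alpha X_{\nu-1}+\sum_{j\le p}\mathbf a_js^j_\nu,\qquad Z_\nu=\Gamma_\beta Z_{\nu-1}+\sum_{j\le p}\mathbf b_js^j_\nu.\tag{9}$$

By Descartes' rule of signs, a nonzero real polynomial with at most $k$ monomials has at most $k-1$ positive roots. Hence $(\mathbf a_j)_{j\in F}$ is a basis of $\mathbb R^f$. Define $E_F$ by $E_F\mathbf a_j=\mathbf b_j$ for $j\in F$, and let $\rho_F=E_Fe_1$. Eliminating the missing measurements from (9) and substituting for $X_\nu$ gives

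$$\begin{aligned}(\mathbf I+\eta\rho_F\mathbf 1^\top)Z_\nu={}&(\Gamma_\beta+\eta\alpha_1^p\rho_F\mathbf 1^\top)Z_{\nu-1}+E_F(o_\nu-\Gamma_\alpha o_{\nu-1})\\&+\sum_{j\le p,\ j\notin F}(\mathbf b_j-E_F\mathbf a_j)s^j_\nu.\end{aligned}\tag{10}$$

For small $\eta$, the remaining measurements determine $Z_\nu$ by (10), then $X_\nu$, and then the missing $s^j_\nu$ by (9). Over $D$ periods there are $pD$ remaining informative measurements and $pD$ samples of $\omega$. The noiseless map is therefore a bijection.

*The poles are distinct.* The transition matrix of (10) is

$$\Phi_F=\Gamma_\beta+\eta\rho_F\mathbf 1^\top(\alpha_1^p\mathbf I-\Gamma_\beta)+O(\eta^2).$$

Since $\Gamma_\beta$ has simple eigenvalues, those of $\Phi_F$ are real and equal

$$\lambda_{F,k}=\beta_k^p+\eta(\alpha_1^p-\beta_k^p)(\rho_F)_k+O(\eta^2).$$

Write $e_1=\sum_{j\in F}\gamma_j\mathbf a_j$ and $\pi_F(a)=\sum_{j\in F}\gamma_ja^j$, so that $(\rho_F)_k=\pi_F(\beta_k)$. This polynomial equals $1$ at $\alpha_1$ and vanishes at $\alpha_2,\dots,\alpha_f$. By Descartes' rule, all $f$ coefficients are nonzero. Distinct $f$-element subsets of $\{1,\dots,p\}$ thus give distinct polynomials.

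Choose the $\beta_k$ outside the finitely many roots of the differences $\pi_F-\pi_{F'}$. For small $\eta>0$, the $D$ numbers $\lambda_{F,k}$, with $F\in\mathcal G$ and $k\le n$, are then distinct.

*Node $i$ excites every pole.* Write $\mathbf a_i=\sum_{j\in F}\gamma'_j\mathbf a_j$. The $k$-th entry of $\mathbf b_i-E_F\mathbf a_i$ is the value at $\beta_k$ of $a^i-\sum_{j\in F}\gamma'_ja^j$. This polynomial is nonzero, has at most $f+1$ monomials and vanishes at $\alpha_1,\dots,\alpha_f$. So it does not vanish at $\beta_k$.

Let $g_F=(\mathbf I+\eta\rho_F\mathbf 1^\top)^{-1}(\mathbf b_i-E_F\mathbf a_i)$. We have shown that $(\Phi_F,g_F)$ is controllable at $\eta=0$, and so it is for small $\eta$. Fix $\eta>0$ small enough for all $i$ and $F$.

By (10), the coefficient of $s^i_{D-r}$ in $Z_D$ is $\Phi_F^rg_F$. Multiplying by left eigenvectors of $\Phi_F$ shows that the row space of $G$ contains $(\lambda_{F,k}^r)_{r=0}^{D-1}$ for all $F\in\mathcal G$ and $k\le n$. These rows form an invertible Vandermonde matrix, so $G$ has rank $D$. As $G$ and $\Lambda$ do not depend on $\sigma$, the result follows from Lemma 10 and (8). ∎

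### 6.3 A time-invariant example

**Proof of Theorem 7.** Let $p=I-f$, $K=16I^24^I$, $\varrho=1-1/K$ and

$$a_j=(j-1+2^{-j})/I\in(0,1).$$

The noiseless state is $\mathrm{col}(g_{t,0},\dots,g_{t,p-2},r_t,r_{t-1},\dots,r_{t-2m})$. Its first $p$ entries are fresh standard Gaussian samples, taken as zero for $t\le0$. Thus $B=\mathrm{col}(\mathbf I,0)$, $\|A\|\le1$ and $A^N=0$. In the manner of a Reed–Solomon code, node $j$ measures the value at $a=a_j$ of

$$\sum_{k=0}^{p-2}g_{t,k}a^k+(r_t+\varrho^2r_{t-2m})a^{p-1}-\frac\varrho I\,r_{t-m}a^p.\tag{11}$$

Fix $i$, and let $\mathcal G$ consist of all $f$-element sets not containing $i$. For $F\in\mathcal G$ with complement $S$, put

$$\ell_j=\prod_{l\in S\setminus\{j\}}(a_j-a_l)^{-1},\qquad\cos\theta_F=\frac1{2I}\sum_{j\in S}a_j,\qquad\theta_F\in\left(\frac\pi3,\frac\pi2\right).$$

The divided difference on the points $(a_j)_{j\in S}$ annihilates polynomials of degree at most $p-2$. It maps $a^{p-1}$ to $1$ and $a^p$ to $\sum_{j\in S}a_j$. Hence

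$$\sum_{j\in S}\ell_jy^{0,j}_t=r_t-2\varrho\cos\theta_F\,r_{t-m}+\varrho^2r_{t-2m}.\tag{12}$$

*Conditions (a) and (b).* Consecutive $a_j$ differ by at least $1/(2I)$. If $j$ has $k$ predecessors in $S$, then

$$1\le|\ell_j|\le\frac{(2I)^{p-1}}{k!\,(p-1-k)!}\le\frac{(4I)^{p-1}}{(p-1)!}\le e^{4I}.$$

The sequence $r$ is obtained from the left side of (12) by convolution with $\varrho^k\sin((k+1)\theta_F)/\sin\theta_F$, placed at lags $km$. This kernel has $\ell_1$ norm at most $2K$. The $g_{t,k}$ then follow by interpolation, after subtracting the last two terms of (11). Each Lagrange polynomial on $S$ has coefficients of total modulus at most $2^Ie^{4I}$.

So the noiseless map $\mathbb R^{pT}\to\mathbb R^{pT}$ is a bijection, and we may take $1\le\Lambda=2^{O(I)}$ uniformly in $m$ and $T$. The entries of $x^0_T$ are distinct entries of $\omega$, so $\|[G_F,G'_F]\|\le\Lambda$.

The covariance of the stacked trajectory $x'$ has norm at most $N^2$. All entries of the $C^j$ have modulus at most $1$, so that of $y'$ has norm at most $IN^3+1$. Thus (8) gives $\varepsilon^2\le6IN^4\Lambda^2\sigma^2$.

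*Condition (c).* Factoring (12) gives, with $\mathrm i=\sqrt{-1}$,

$$\frac{r_t-\varrho e^{\mp\mathrm i\theta_F}r_{t-m}}{\ell_i}=\sum_{k\ge0}\varrho^ke^{\pm\mathrm ik\theta_F}\sum_{j\in S}\frac{\ell_j}{\ell_i}y^{0,j}_{t-km}.$$

Take $t=T,\dots,T-m+1$ and both signs. The left sides define a linear map of $x^0_T$ of norm at most $2$. Apply it to each $G_F$, and keep the columns of the last $mK\le T$ measurements. Up to permutations, $G$ becomes block diagonal, with $m$ blocks equal to $W\,\mathrm{diag}(\varrho^k)_{k<K}$. Here $W$ has the $2|\mathcal G|\le2^I$ rows $(e^{\pm\mathrm ik\theta_F})_{k=0}^{K-1}$.

The number $I\sum_{j\in S}a_j$ is a multiple of $2^{-I}$ whose fractional part determines $S$. Hence the frequencies $\pm\theta_F$ are separated by at least $\Delta=2^{-I-1}I^{-2}$, and by at most $\pi$. The diagonal entries of $WW^*$ equal $K$, and the others have modulus at most $\pi/\Delta$. Since $2^I\pi/\Delta\le K/2$, Gershgorin's theorem gives $WW^*\succeq(K/2)\mathbf I$.

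Also, $\varrho^k\ge1/e$ for $k<K$. So $G$ has $D=2m|\mathcal G|$ singular values of at least $\sqrt{K/2}/(2e)\ge1$. Lemma 10 now applies with $s=1$, and

$$4\kappa|\mathcal G|\varepsilon^2\Lambda^2\le2^{O(I)}N^4\kappa\sigma^2.\qquad∎$$

### 6.4 Covering and refinement

Let $L=1$. The first lemma sorts the sets $F$ into few classes with comparable structural data. Its proof combines maximum-volume bases [12] with the counting argument behind representative families [13].

**Lemma 11.** *Let $\mu=(1+fMN)^2$. There are at most $\binom{N+f}f$ matrices $\bar\Psi$ such that every $F$ with $|F|\le f$ satisfies $\Psi^F\preceq\bar\Psi\preceq\mu\Psi^F$ for one of them.*

The second lemma serves a whole class with one local filter.

**Lemma 12.** *Let $\bar\Psi\succeq0$, $\mu\ge1$ and $k\ge1$. There are local filters of order at most $2Nk\min\{M,N\}$ with the following property. For every $t$ and every $F$ with $\Psi^F\preceq\bar\Psi\preceq\mu\Psi^F$, some linear function $\hat x^F_t$ of the states outside $F$ satisfies*

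$$\mathrm{Cov}(x_t-\hat x^F_t)\preceq\left[1+(\mu-1)(1-1/\mu)^{2(k-1)}\right]\Sigma^F_{t|t}.$$

**Remark 13.** When $L=1$, Lemma 12 with $k=1$, $\mu=\kappa$ and $\bar\Psi=\Psi^H$ can replace step 2 of Algorithm 1. The factor $M+1$ in Theorem 6 then becomes $3$. For time-invariant sensors, the law thus holds uniformly in $M$.

### 6.5 Proofs of Theorems 6 and 8

**Proof of Theorem 6.** The upper bound follows from (4) and Theorem 3. For the lower bound, put

$$q=\min\{\lfloor N/2\rfloor,I-f\},\qquad L'=\min\{L,\lfloor(I-f)/q\rfloor\},\qquad n=N-q-f.$$

Then $n\ge N/4$, and $p=qL'$ satisfies $f<p\le I-f$ and

$$p\ge\tfrac12\min\{I-f,\,L\lfloor N/2\rfloor\}\ge\bar I/6.$$

Apply Theorem 5 with period $L'$, and $\sigma$ so small that $\delta<1$. It gives

$$d^\star\ge n\binom{p-1}{f}\ge\frac N4\left(\frac{p}{2f}\right)^f\ge\frac N4\left(\frac{\bar I}{12f}\right)^f.$$

For the last assertion we change $q$ and $L'$. If $L\le\sqrt I$, take $q=\lfloor(I-f)/L\rfloor$ and $L'=L$. Otherwise take $q=\lceil(I-f)/L\rceil$ and $L'=\lfloor(I-f)/q\rfloor\le L$. In both cases $q=o(N)$ and $I-O(\sqrt I)\le qL'\le I-f$. Theorem 5, with $n=N-q-f$, then matches the first bound in (4) up to a factor $1+o(1)$. ∎

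**Proof of Theorem 8.** For the upper bound, run the filters of Lemma 12 for each matrix of Lemma 11. The error factor is at most $1+\mu e^{-2(k-1)/\mu}\le\kappa$.

For the lower bound, use Theorem 7 with $m=1$, $N+f-2$ nodes and $\delta<1$. Any further nodes measure pure noise, which Lemma 10 allows. Then

$$d^\star\ge2\binom{N+f-3}{f}=2\binom{N+f}{f}\prod_{j=0}^2\frac{N-j}{N+f-j}\ge\frac{2}{(f+1)^3}\binom{N+f}{f}.\qquad∎$$

## 7 Conclusion

Decoupled local filters of order $N$ rely on knowing which nodes will take part in the fusion. If up to $f$ nodes may be missing, any fixed guarantee relative to the centralized filter costs order $\Theta(N\min\{I,NL\}^f)$ in the worst case, for fixed $f$ and $M$ and in the range of Theorem 6. Either one filter per subset or Algorithm 1 attains this order. We have not determined the leading constant when $I$ is comparable to or larger than $NL$, nor the optimal order under a bound on the signal-to-noise ratio.

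## Appendix: Proofs

**Proof of Lemma 10.** By (b), $\mathrm{Tr}\,\Sigma^F_{T|T}\le\varepsilon^2$. Hence $\hat x^F_T-G'_Fz_F$ estimates $G_Fu$ with mean square error at most $(1+\sqrt\kappa)^2\varepsilon^2\le4\kappa\varepsilon^2$.

For each $F$, this error depends only on the law of $(u,z_F)$ and of the pure-noise measurements. We are therefore free to change how the different $z_F$ are coupled.

By (a), the matrix $\mathrm{Cov}\,\mathrm{col}(u,z_F)-c\,\mathrm{diag}(\mathbf I,0)$ is the covariance of a centered Gaussian pair $(\bar u,\bar z_F)$. The law of $\bar u$ does not depend on $F$. Draw $\bar u$ once, and then each $\bar z_F$ from its conditional law. Let $\Theta$ collect $\bar u$, all $\bar z_F$ and independent copies of the pure-noise measurements. Let $\zeta$ be standard Gaussian and independent of $\Theta$. For each $F$, the pair $(\bar u+\sqrt c\,\zeta,\bar z_F)$ has the law of $(u,z_F)$.

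Compute the summary $\xi$ from $\bar u+\sqrt c\,\zeta$ and run all the estimators. Subtracting $G\bar u$, we obtain a function of $(\xi,\Theta)$ that estimates $G\zeta$ with mean square error at most $4\kappa|\mathcal G|\varepsilon^2/c$. Let the rows of $V$ be the $D$ leading right singular vectors of $G$. By (c), $V\zeta\sim\mathcal N(0,\mathbf I)$ can be estimated from $(\xi,\Theta)$ with mean square error at most $\delta$.

Suppose $\xi$ is linear with $d$ entries. Given $\Theta$, it reveals only $\Pi\zeta$, for a fixed orthogonal projector $\Pi$ of rank at most $d$. Therefore

$$\delta\ge\mathrm{Tr}\{V(\mathbf I-\Pi)V^\top\}\ge D-d.$$

Suppose $\xi$ takes at most $2^b$ values. Since $\Theta$ is independent of $\zeta$, the mutual information between $V\zeta$ and $(\xi,\Theta)$ is at most $b$. Estimating $D$ independent standard Gaussian variables with total mean square error $\delta$ requires mutual information at least $\frac D2\log_2(D/\delta)$ [14, Chapter 10]. ∎

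**Proof of Lemma 11.** We use the skew Bollobás inequality [15]. Suppose that $|O_k|\le N$, $|F_k|\le f$ and $O_k\cap F_k=\emptyset$ for $k=1,\dots,r$, and that $O_l\cap F_k\ne\emptyset$ whenever $l<k$. Then $r\le\binom{N+f}{f}$.

Say that node $j$ *owns* the rows of $(R^j)^{-1/2}C^j$, and treat all rows as distinct labelled objects. List the linearly independent sets of rows by decreasing cardinality, and then by decreasing volume, with ties broken in a fixed way. Let $\mathcal B(F)$ be the first set in the list with no owner in $F$.

Let $\mathcal B(F_1),\dots,\mathcal B(F_r)$ be the distinct values of $\mathcal B$, in list order. Let $O_k$ be the set of owners of $\mathcal B(F_k)$. The pairs $(O_k,F_k)$ meet the conditions above, so $r\le\binom{N+f}f$.

Any row $c$ owned outside $F$ is a linear combination of the rows in $\mathcal B(F)$. Its coefficients have modulus at most $1$, since otherwise an exchange would increase the volume. By the Cauchy–Schwarz inequality, $c^\top c\preceq N\sum_{g\in\mathcal B(F)}g^\top g$. If $\mathcal B(F)=\mathcal B(F')$, the last sum is at most $\Psi^{F'}$. Hence

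$$\Psi^F\preceq\Psi^{F'}+\sum_{j\in F'\setminus F}\mathring\Psi^j\preceq(1+fMN)\Psi^{F'}.$$

The same holds with $F$ and $F'$ exchanged. The matrices $\bar\Psi=(1+fMN)\Psi^{F_k}$ therefore have the required property. ∎

**Proof of Lemma 12.** We apply a preconditioned Richardson iteration to the smoothing problem. We then show that its weights lie in a small space that does not depend on $F$.

Fix $t$, and let $X=\mathrm{col}(x_0,\dots,x_t)$ have covariance $\Omega_0^{-1}$. For a matrix $Y$, write $[Y]=\mathrm{diag}(0,Y,\dots,Y)$. Put

$$\Omega=\Omega_0+[\Psi^F],\qquad\bar\Omega=\Omega_0+[\bar\Psi],\qquad\psi=\mathrm{col}(0,\psi^F_1,\dots,\psi^F_t).$$

The conditional mean of $X$ is $\hat X=\Omega^{-1}\psi$, with error covariance $\Omega^{-1}$. Let $E=\bar\Omega^{-1}[\bar\Psi-\Psi^F]$ and

$$X_1=\bar\Omega^{-1}[\bar\Psi(\Psi^F)^\dagger]\psi,\qquad X_{j+1}=EX_j+\bar\Omega^{-1}\psi.$$

We take $\hat x^F_t$ to be the last block of $X_k$.

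*Accuracy.* By (5), $X_1-X=\bar\Omega^{-1}(\tilde v-\Omega_0X)$, where $\tilde v$ is independent of $X$ and $\mathrm{Cov}\,\tilde v\preceq\mu[\bar\Psi]$. So $\mathrm{Cov}(X_1-X)\preceq\mu\bar\Omega^{-1}\preceq\mu\Omega^{-1}$. By orthogonality, $\mathrm{Cov}(X_1-\hat X)\preceq(\mu-1)\Omega^{-1}$.

Next, $X_k-\hat X=E^{k-1}(X_1-\hat X)$. Since $\Omega\preceq\bar\Omega\preceq\mu\Omega$, the symmetric matrix

$$\Omega^{1/2}E\Omega^{-1/2}=\mathbf I-\Omega^{1/2}\bar\Omega^{-1}\Omega^{1/2}$$

has norm at most $1-1/\mu$. Thus $\mathrm{Cov}(X_k-\hat X)\preceq(\mu-1)(1-1/\mu)^{2(k-1)}\Omega^{-1}$. Adding $\Omega^{-1}$ and taking the last diagonal block gives the error bound.

*Order.* Let $V^{(j)}$ be the last block column of the symmetric matrix $E^j\bar\Omega^{-1}$, with blocks indexed by $s=0,\dots,t$. Then

$$\hat x_t^F=\sum_{i\notin F}\sum_{s=1}^tW_s^\top\mathring\psi^i_s,\qquad W_s=\sum_{j=0}^{k-2}V^{(j)}_s+(\Psi^F)^\dagger\bar\Psi V^{(k-1)}_s.\tag{13}$$

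Let $z$ denote the forward shift in $s$, and

$$\mathcal P(z)=-Q^{-1}A+(Q^{-1}+A^\top Q^{-1}A+\bar\Psi)z-A^\top Q^{-1}z^2.$$

With $V^{(-1)}=0$, block rows $1,\dots,t-1$ of $\bar\Omega V^{(j)}$ give

$$\mathcal P(z)V^{(j)}=(\bar\Psi-\Psi^F)\,zV^{(j-1)}\qquad\text{at }s=0,\dots,t-2.\tag{14}$$

The polynomial $\chi=\det\mathcal P$ has degree at most $2N$ and does not depend on $F$. It is nonzero, because on the unit circle

$$\mathcal P(z)/z=(\mathbf I-A/z)^*Q^{-1}(\mathbf I-A/z)+\bar\Psi,$$

which is positive definite unless $z$ is an eigenvalue of $A$.

Apply to (14) the adjugate of $\mathcal P(z)$, which has degree at most $2N-2$, and then $\chi(z)^j$. By induction on $j$, the sequence $\chi(z)^{j+1}V^{(j)}$ vanishes for $0\le s\le t-2N(j+1)$. So every scalar entry of $(W_s)_{s=1}^t$ belongs to

$$U_t=\left\{\phi\in\mathbb R^t:\ (\chi(z)^k\phi)_s=0\text{ for }1\le s\le t-2Nk\right\}.$$

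These equations are distinct shifts of one nonzero vector, so they are independent and $\dim U_t\le2Nk$.

Let node $i$ store $\sum_s\phi_sy^i_s$, or $\sum_s\phi_s\mathring\psi^i_s$ if $N<M$, for each $\phi$ in a basis of $U_t$. These numbers determine its term in (13) linearly. Deleting the last entry maps $U_t$ into $U_{t-1}$, so they obey a recursion of the form in Definition 2. ∎

## References

[1] D. Marelli, T. Sui and M. Fu. Distributed Kalman estimation with decoupled local filters. arXiv:2009.05799, 2020.

[2] F. Govaers and W. Koch. An exact solution to track-to-track-fusion at arbitrary communication rates. *IEEE Trans. Aerospace and Electronic Systems*, 48(3), 2012.

[3] M. Reinhardt, B. Noack and U. D. Hanebeck. On optimal distributed Kalman filtering in non-ideal situations. *Int. Conf. on Information Fusion*, 2012.

[4] C. Lee, H. Shim and Y. Eun. On redundant observability: from security index to attack detection and resilient state estimation. arXiv:1805.02640, 2018.

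[5] F. Govaers, C.-Y. Chong, S. Mori and W. Koch. Comparison of augmented state track fusion methods for non-full-rate communication. *Int. Conf. on Information Fusion*, 2015.

[6] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi and P. Tabuada. Secure state estimation against sensor attacks in the presence of noise. arXiv:1510.02462, 2015.

[7] Y. Nakahira and Y. Mo. Attack-resilient H2, H-infinity, and L1 state estimator. arXiv:1803.07053, 2018.

[8] A. Chiuso and L. Schenato. Information fusion strategies and performance bounds in packet-drop networks. *Automatica*, 47(7), 2011.

[9] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Computing*, 40(6), 2011.

[10] Z.-Q. Luo and J. N. Tsitsiklis. Data fusion with minimal communication. *IEEE Trans. Information Theory*, 40(5), 1994.

[11] J. Kovačević, P. L. Dragotti and V. K. Goyal. Filter bank frame expansions with erasures. *IEEE Trans. Information Theory*, 48(6), 2002.

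[12] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Computer and System Sciences*, 74(1), 2008.

[13] F. V. Fomin, D. Lokshtanov, F. Panolan and S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. *J. ACM*, 63(4), 2016.

[14] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[15] P. Frankl. An extremal problem for two families of sets. *European J. Combinatorics*, 3(2), 1982.
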